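# Sharp Oracle Bounds for Relaxed Plug-and-Play ADMM Deblurring with Kernel-Independent Hyperparameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relaxed plug-and-play ADMM (R-PnP-ADMM) selects its hyperparameters from the noise level, without using the blur kernel. We determine how accurate its fixed point can be under this rule. The noise is Gaussian, the frequency response has modulus in $[1/\kappa,1]$, and accuracy is the worst-case ratio of the error to that of an oracle that selects frequencies. The best ratio is asymptotically a logarithmic factor times the Kantorovich constant $(1+\kappa)^2/(4\kappa)$. Without relaxation the constant is $\kappa^2$. Under reflective boundary conditions, the lower bounds hold for every measurable denoiser that gives a unique fixed point. Under periodic conditions we also assume a sector inequality. Soft thresholding attains both constants. For fixed $\kappa$ and relaxation parameter at most one, the same constants are forced on every convex regularizer by two nonnegative three-tap kernels, even with separate tuning for each kernel.**

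***Index Terms*—Plug-and-play (PnP), relaxation, non-blind image deblurring, oracle inequality, lower bound.**

## I. Introduction

Non-blind deblurring estimates an image $x\in\mathbb R^n$ from

$$y=Hx+\sigma\eta, \tag{1}$$

where the blur $H$ is known and $\eta$ is standard Gaussian noise. Plug-and-play methods [14] alternate a data step, which uses $H$, with a denoiser, which does not. One denoiser is meant to serve many kernels.

Xing, Katkovnik and Egiazarian [15] add a relaxation parameter $\beta\in(0,2]$ to the data step of PnP-ADMM. A small network selects $\beta$, the penalty $\mu$ and the denoiser strength from the noise level alone. They report PSNR gains over a range of kernels and analyze convergence following Ryu *et al*. [11]. We ask how much the relaxation can gain, and how much of the remaining error a better network or denoiser could remove.

The relaxation reweights the data-fidelity term. Such weights were studied as back-projection by Tirer and Giryes [13] and by Garber and Tirer [6]. Fliss *et al*. [5] noted that thresholds should scale with the singular values of $H$, and proposed a filtered data term that achieves this.

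The closest lower bound is due to Pathak and Ma [10]. On diagonal designs, the Lasso can lose a factor of order $\kappa^2$, the condition number of $H^TH$, however it is tuned. That result concerns one penalty and the unweighted data term. Bellec [1] bounds the error of seminorm penalties through a noise barrier and a large-signal bias, and we adapt this pair of ideas in Section IV. Lower bounds for general convex penalties are known for random designs [2], [12]. Liu [8] bounds how well one regularizer can match posterior means at two noise levels. His identity between two proximal maps is analogous to our change of variables (10).

The contributions are as follows, with $C_\kappa=(1+\kappa)^2/(4\kappa)$.

1) We prove a lower bound for every kernel-independent denoiser with a unique fixed point (Theorem III.1). For reflective boundaries, no continuity, convexity or separability is assumed. For periodic boundaries, a sector condition is added.
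2) We show that the bound is asymptotically attained. The optimal constant is $\kappa^2$ for $\beta\ge1$ and $C_\kappa$ overall, and it is reached at $\beta=1-\kappa\mu$ (Corollary III.5).
3) For $\beta\le1$ and nonexpansive denoisers with a scalar strength parameter, we obtain the same constants from one horizontal and one vertical three-tap blur, each with its own hyperparameters (Theorem IV.1).

## II. Method

### A. Blur model

Write $\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_N$, with $N\geq 1$. The sum is orthogonal, $E_0$ consists of the constant images, and each other *frequency* $E_j$ has dimension $q$. There are two cases.

- **Reflective boundaries** ($q=1$). Kernels are symmetric in each axis, and each $E_j$ is spanned by a DCT basis image [9].
- **Periodic boundaries** ($q=2$). The side lengths are odd, and each $E_j$ is spanned by a sine and a cosine.

In both cases $H^TH=h_j^2I$ on $E_j$, and we call $h_j$ the *gain*. Fix $\kappa>1$ and put $\mathcal I=[1/\kappa,1]$. The class $\mathcal K_\kappa$ contains all such blurs with $h_0=1$ and all $h_j\in\mathcal I$. Kernel size and sign are unrestricted, so every such sequence of gains occurs.

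We write $x_j$ for the component of $x$ in $E_j$, and $|x_j|$ for its norm. The inverse-filtered image $\tilde y=H^{-1}y$ satisfies

$$\tilde y_j=x_j+\sigma_j\xi_j,\qquad \sigma_j=\sigma/h_j,$$

with independent standard Gaussian vectors $\xi_j\in E_j$.

### B. R-PnP-ADMM and its fixed points

Let $D:\mathbb R^n\to\mathbb R^n$ be a Borel denoiser, $\mu>0$ and $\beta\in(0,2]$. With $r^k=z^{k-1}-u^{k-1}$, the algorithm of [15] is

$$\begin{aligned}x^k&=\beta(H^TH+\mu I)^{-1}(H^Ty+\mu r^k)+(1-\beta)r^k,\\ z^k&=D(x^k+u^{k-1}),\qquad u^k=u^{k-1}+x^k-z^k.\end{aligned}\tag{2}$$

Its first line reads $x^k_j=r^k_j+\beta h_j^2(\tilde y_j-r_j^k)/(h_j^2+\mu)$. Define

$$\mathcal G=\{(D(v),\,v-D(v)):v\in\mathbb R^n\},\qquad m(h)=\frac a{h^2}+b,$$

where $a=\mu/\beta$ and $b=(1-\beta)/\beta$. Setting $x^k=z^k=\hat x$ shows that the fixed points are the solutions of

$$(\hat x,u)\in\mathcal G,\qquad \hat x_j+m(h_j)u_j=\tilde y_j\quad(0\le j\le N). \tag{3}$$

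If $m$ has no zero on $\mathcal I$, put

$$w(h)=\frac1{m(h)},\qquad s(h)=\frac{|w(h)|}h,\qquad \Gamma=\frac{\max_{\mathcal I}s^2}{\min_{\mathcal I}s^2}. \tag{4}$$

Otherwise put $\Gamma=\infty$. In terms of the weight $w$, the data step is

$$x_j^k=\frac{r_j^k+w(h_j)\tilde y_j}{1+w(h_j)}. \tag{5}$$

For $\beta<1$, $w$ is the weight of a regularized back-projection term [13]. The relaxation therefore changes the estimator itself.

### C. Oracle ratio

For $p\in(0,1)$ we use the benchmark

$$B_p(x,H)=\sum_{j=0}^N\min\{|x_j|^2,q\sigma_j^2\}+p\sum_{j=0}^Nq\sigma_j^2 .$$

Apart from the convention at $j=0$, the first sum is the risk of an oracle that knows which frequencies of $\tilde y$ to keep. The second is a fraction $p$ of the risk of the inverse filter. For $q=1$ and $p=1/n$, this is the benchmark of [3], [7]. Define

$$\Lambda(H)=\sup_x\frac{\mathbb E\|\hat x-x\|^2}{B_p(x,H)},\qquad \Lambda=\sup_{H\in\mathcal K_\kappa}\Lambda(H),\qquad L_p(G)=\frac{2G}q\log\frac1{pG}.$$

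In Section III, the triple $(D,\mu,\beta)$ may depend on $\sigma,\kappa,n,p$, but not on $H$ or $y$. This includes every tuning network whose input is the noise level.

## III. Analysis

### A. Lower bound

Let $m_-=m(1)$ and $m_+=m(1/\kappa)$, so that $m(\mathcal I)=[m_-,m_+]$.

**Assumption 1.** *System (3) has exactly one solution for every $H\in\mathcal K_\kappa$ and every $y$.*

**Assumption 2** (imposed only when $q=2$)**.** *The difference $(\Delta x,\Delta u)$ of any two points of $\mathcal G$ satisfies*

$$\langle\Delta x+m_-\Delta u,\ \Delta x+m_+\Delta u\rangle\ge0. \tag{6}$$

Under Assumption 1, $\hat x$ is a Borel function of $y$, because the inverse of a Borel bijection of $\mathbb R^n$ is Borel.

Condition (6) holds in the usual settings. If $D$ is firmly nonexpansive and $\beta\le1$, it follows from $\langle\Delta x,\Delta u\rangle\ge0$ and $m_\pm>0$.

Suppose instead that $I-D$ is $\epsilon$-Lipschitz, as in [11], [15], and that $\epsilon\max|m_\pm-1|\le1$. Let $\bar m$ and $d$ be the midpoint and half-length of $[m_-,m_+]$. Then

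$$\|\Delta x+\bar m\Delta u\|\ge(1/\epsilon-|\bar m-1|)\|\Delta u\|\ge d\|\Delta u\|,$$

which is (6). If $\epsilon|m(h)-1|>1$ for some $h\in\mathcal I$, the admissible residual $v-D(v)=v/(1-m(h))$ makes (3) singular. Hence both assumptions hold whenever convergence to a unique fixed point is guaranteed on $\mathcal K_\kappa$ for all $\epsilon$-Lipschitz residuals.

**Theorem III.1** (Lower bound for all denoisers)**.** *Let Assumption 1 hold, and Assumption 2 if $q=2$. For every finite $G$ with $1<G\le\Gamma$,*

$$\Lambda\ge(1-o(1))\,L_p(G)\qquad\text{as }pG\to0.$$

*The term $o(1)$ is uniform in $D,\mu,\beta,\sigma,\kappa,n$ and $G$.*

The denoiser may couple all frequencies. The following lemma reduces it to one frequency at a time and supplies the regularity that we have not assumed.

**Lemma III.2.** *Under the assumptions of Theorem III.1, fix $j\ge1$ and a* background *$(h_i,\tilde y_i)_{i\ne j}$. Let $\mathcal C$ be the set of components $(\hat x_j,u_j)$ of those points of $\mathcal G$ that satisfy (3) for all $i\ne j$. For each $m'\in[m_-,m_+]$, the map $(\hat x_j,u_j)\mapsto\hat x_j+m'u_j$ is a bijection from $\mathcal C$ to $E_j$. Differences of points of $\mathcal C$ satisfy (6).*

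*Proof.* The first claim is Assumption 1 for the kernel with $m(h_j)=m'$.

Let $q=1$ and take two distinct points of $\mathcal C$. By injectivity, the real affine function $m'\mapsto\Delta x_j+m'\Delta u_j$ has no zero on $[m_-,m_+]$. Its endpoint values therefore have the same sign, which gives (6).

Let $q=2$. For $i\ne j$ we have $\Delta x_i=-m(h_i)\Delta u_i$. Frequency $i$ thus contributes

$$(m_--m(h_i))(m_+-m(h_i))|\Delta u_i|^2\le0$$

to the left side of (6). The contribution of frequency $j$ must be nonnegative. ∎

*Proof of Theorem III.1.* Put $t=pG$ and $\ell=\log(1/t)$. Fix $\delta\in(0,1/4)$ and let $\lambda^2=2(1-\delta)\ell$. Below, "small $t$" refers to a threshold that depends only on $\delta$. We may assume $\Lambda\le L_p(G)$, that is,

$$qp\Lambda\le2t\ell. \tag{7}$$

Suppose $m(h)=0$ for some $h\in\mathcal I$. Take $x=0$ and $h_j=h$ for all $j\ge1$. Then $\hat x_j=\tilde y_j$ for these $j$, so $\Lambda\ge1/(2p)$. This contradicts (7) for small $t$. Hence $w$ is defined and has constant sign on $\mathcal I$.

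**Step 1: two gains.** Let $\gamma_*$ maximize $s$, and write $w_*=w(\gamma_*)$ and $s_*=s(\gamma_*)$. We claim that

$$|w(h)|\le2|w_*|\qquad(h\in\mathcal I). \tag{8}$$

For $h\le\gamma_*$, we have $|w(h)|=hs(h)\le|w_*|$. Now let $h>\gamma_*$. If $m<0$, then $|m|$ is increasing and (8) follows. If $m>0$, then $\gamma_*<1$ minimizes $a/h+bh$, so $b\ge a/\gamma_*^2$. This gives $m(\gamma_*)\le2b\le2m(h)$ and proves (8).

By continuity, choose $\gamma_1,\gamma_0\in\mathcal I$ with

$$s(\gamma_1)=s_*/\sqrt G,\qquad w(\gamma_0)=(1-\delta)w_*+\delta w(\gamma_1).$$

For $i=0,1$, write $w_i=w(\gamma_i)$, $s_i=s(\gamma_i)$ and $\tau_i=\sigma/\gamma_i$. By (8), $0<w_1/w_0\le2$.

We have $s^2=w(1-bw)/a$. Both $w$ and $1-bw=aw/h^2$ are affine in $w$ and have constant sign. Hence $s_0\ge(1-\delta)s_*$. The number $A=\tau_0w_0/w_1=\tau_1s_0/s_1$ therefore satisfies

$$(1-\delta)\sqrt G\,\tau_1\le A\le\sqrt G\,\tau_1,\qquad \tau_0\le2A,\qquad\tau_1\le2A. \tag{9}$$

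**Step 2: changing one gain.** Fix $j\geq 1$ and a background. By Lemma III.2, we can parametrize $\mathcal C$ by

$$\zeta=(\hat x_j+u_j/w_0)/\tau_0\in E_j.$$

Write $\hat x_j=\tau_0X(\zeta)$ and $F=(w_1/w_0-1)X$. Then $|F|\le|X|$.

If $h_j=\gamma_0$, the fixed point has parameter $\zeta=\tilde y_j/\tau_0$. If $h_j=\gamma_1$, its parameter is the unique solution of

$$\zeta+F(\zeta)=\tilde y_j/A. \tag{10}$$

We show that $F$ is $1/\delta$-Lipschitz. Let $\bar w$ and $d'$ be the midpoint and half-length of $w(\mathcal I)$. Dividing (6) on $\mathcal C$ by $m_-m_+>0$ gives $|\Delta u_j+\bar w\Delta x_j|\ge d'|\Delta x_j|$. Thus

$$|\Delta u_j+w_0\Delta x_j|\ge(d'-|w_0-\bar w|)|\Delta x_j|\ge\delta|w_1-w_0||\Delta x_j|.$$

The last step holds because $w_0$ is at distance at least $\delta|w_1-w_*|$ from both ends of $w(\mathcal I)$. Dividing by $|w_0|\tau_0$ gives $|\Delta\zeta|\ge\delta|\Delta F|$.

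**Step 3: removing noise at one gain removes signal at the other.** Let $V_q$ be the volume of the unit ball of $E_j$, and set

$$S=\{\zeta:|\zeta|\le\lambda,\ |X(\zeta)|>1\}.$$

Call the background *good* if $\operatorname{vol}(S)<\delta(1+1/\delta)^{-q}V_q$, and assume for this step that it is good.

Then $S$ contains no ball of radius $\delta$. Every $\zeta$ with $|\zeta|\le\lambda-1$ is therefore within $\delta$ of a point where $|F|\le1$, so $|F(\zeta)|\le2$.

If $|c|\le\lambda-3$, the map $\zeta\mapsto c-F(\zeta)$ sends the closed ball of radius 2 about $c$ into itself. By Brouwer's theorem, the solution of $\zeta+F(\zeta)=c$ lies in that ball. It has $|X(\zeta)|\le1$ unless $c\in(I+F)(S)$. By the Lipschitz bound, this exceptional set has volume less than $\delta V_q$.

Call frequency $j$ *active* if

$$h_j=\gamma_1,\qquad x_j=A\big((1-\delta)\lambda e_j+U_j\big),$$

where $e_j\in E_j$ is a fixed unit vector and $U_j$ is independent and uniform on the unit ball. Then $c=\tilde y_j/A$ has density at most $1/V_q$, so it is exceptional with probability at most $\delta$. By (9), for small $t$,

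$$\mathbb P(|c|>\lambda-3)\le\mathbb P(2|\xi_j|>\delta\lambda-4)\le\delta.$$

With probability at least $1-2\delta$, therefore, $|\hat x_j|\le\tau_0\le2A$. On this event,

$$|\hat x_j-x_j|\ge A((1-\delta)\lambda-3)\ge(1-2\delta)A\lambda.$$

Using (9), an active frequency with a good background has

$$\mathbb E|\hat x_j-x_j|^2\ge(1-2\delta)^6\,2G\ell\,\tau_1^2. \tag{11}$$

**Step 4: most backgrounds are good.** Make the frequencies $j\ge1$ active independently with probability

$$\rho=\frac{p\tau_0^2}{\delta\tau_1^2}\le\frac{4t}\delta\le\frac12 .$$

An inactive frequency has $h_j=\gamma_0$ and $x_j=0$. Also put $x_0=0$. Since $\sigma\le\tau_0$ and $p\le\delta$,

$$\mathbb EB_p\le qN\big(\rho\tau_1^2+p\rho\tau_1^2+2p\tau_0^2\big)\le(1+3\delta)qN\rho\tau_1^2. \tag{12}$$

The average risk is at most $\Lambda\,\mathbb EB_p$. By (7) and (12), this is at most $4Nt\ell\tau_0^2/\delta$.

The background of frequency $j$ is independent of its gain, signal and noise. Let $S_j$ be the corresponding set $S$. If $j$ is inactive, then $\zeta$ is standard Gaussian, and the conditional risk at $j$ is at least

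$$\tau_0^2(2\pi)^{-1}e^{-\lambda^2/2}\operatorname{vol}(S_j).$$

Summing over $j$, and using $1-\rho\ge1/2$ and $e^{\lambda^2/2}=t^{\delta-1}$, gives

$$\frac1N\sum_{j=1}^N\mathbb E\operatorname{vol}(S_j)\le\frac{16\pi\,t^\delta\ell}\delta .$$

The right side tends to zero with $t$. By Markov's inequality, for small $t$ the probability of a good background, averaged over $j$, is at least $1-\delta$.

By (11), the average risk is then at least $N\rho(1-2\delta)^7\,2G\ell\tau_1^2$. Dividing by (12) yields

$$\Lambda\ge\frac{(1-2\delta)^7}{1+3\delta}\,L_p(G).$$

Since $\delta$ was arbitrary, the theorem follows. ∎

Uniqueness is essential to this argument. Take $\beta=\mu=1$ and let $D$ hard-threshold each frequency at $\lambda\sigma$. Then (3) can have several solutions. One of them hard-thresholds $\tilde y_j$ at $\lambda\sigma_j$, a rule that pays no factor in $\kappa$.

### B. Matching upper bound

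The upper bound follows the classical analysis of soft thresholding [3], [7]. We state it for a general weight.

**Theorem III.3.** *Use the data step (5) with any continuous $w>0$, and define $s$ and $\Gamma$ as in (4). This includes R-PnP-ADMM with $\beta\le1$. Suppose $p\Gamma\le e^{-2}$, and take*

$$D(v)_j=\Big(1-\frac\theta{|v_j|}\Big)_+v_j,\qquad\theta=\lambda\sigma\max_{\mathcal I}s,\qquad\lambda^2=2\log\frac1{p\Gamma}.$$

*For every $H\in\mathcal K_\kappa$ and $y$, the iteration converges geometrically to a unique fixed point. Moreover, $\Lambda\le1+L_p(\Gamma)$.*

*Proof.* Let $P$ be the affine map (5) and let $v^k=x^k+u^{k-1}$. Then

$$v^{k+1}=\tfrac12v^k+\tfrac12(2P-I)(2D-I)v^k.$$

The map $2D-I$ is nonexpansive, and $2P-I$ has Lipschitz constant at most $\max_{\mathcal I}|1-w|/(1+w)<1$. The iteration is thus a contraction. By (3), $\hat x_j$ is the soft threshold of $\tilde y_j$ at level $\theta/w(h_j)=\lambda_j\sigma_j$, where $\lambda\le\lambda_j\le\lambda\sqrt\Gamma$.

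Let $\Pi$ be the projection onto the ball of radius $\lambda_j$, and put $\nu=x_j/\sigma_j$. Then $(\hat x_j-x_j)/\sigma_j=\xi_j-\Pi(\nu+\xi_j)$. Monotonicity of $\Pi$ gives $\mathbb E\langle\xi_j,\Pi(\nu+\xi_j)\rangle\ge0$, so

$$\mathbb E|\hat x_j-x_j|^2\le(q+\Gamma\lambda^2)\sigma_j^2.$$

Nonexpansiveness of $\Pi$ gives $|\xi_j-\Pi(\nu+\xi_j)|\le|\nu|+(|\xi_j|-\lambda)_+$. In dimension at most two, $\mathbb P(|\xi_j|>r)\le e^{-r^2/2}$. Since $\lambda\ge2$,

$$\mathbb E(|\xi_j|-\lambda)_+^2\le\int_0^\infty2re^{-\lambda^2/2-\lambda r}\,dr\le\frac{p\Gamma}2 .$$

Combining the two estimates,

$$\mathbb E|\hat x_j-x_j|^2\le\min\{2|x_j|^2,(q+\Gamma\lambda^2)\sigma_j^2\}+p\Gamma\sigma_j^2.$$

Sum over $j$ and use $1+L_p(\Gamma)=1+\Gamma\lambda^2/q\ge\max\{2,\Gamma\}$. ∎

### C. Analysis of hyperparameters

**Lemma III.4.** *For all $\mu>0$ and $\beta\in(0,2]$ we have $\Gamma\ge C_\kappa$, with equality exactly when $\beta=1-\kappa\mu$. For $\beta\ge1$ we have $\Gamma\ge\kappa^2$, with equality at $\beta=1$.*

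*Proof.* We may assume that $\varphi(h)=hm(h)=a/h+bh$ has no zero on $\mathcal I$. Then $\sqrt\Gamma=\max|\varphi|/\min|\varphi|$. The identity

$$\varphi(1)+\varphi(1/\kappa)=\frac{1+\kappa}{\sqrt\kappa}\,\varphi(\kappa^{-1/2})$$

gives $\Gamma\ge C_\kappa$. Equality requires $\varphi(1)=\varphi(1/\kappa)$, which means $b=\kappa a$, or $\beta=1-\kappa\mu$. In that case $\varphi$ is positive and convex with its minimum at $\kappa^{-1/2}$, so equality holds.

Now let $\beta\ge1$, so that $b\le0$. If $\varphi>0$, then $\varphi(1/\kappa)=\kappa a+b/\kappa\ge\kappa\varphi(1)$. If $\varphi<0$, then $|\varphi(1)|=|b|-a\ge\kappa|\varphi(1/\kappa)|$. For $\beta=1$, $\varphi=a/h$ and $\Gamma=\kappa^2$. ∎

**Corollary III.5** (Optimal oracle ratios)**.** *Take the infima below over $\mu>0$ and all denoisers satisfying the assumptions of Theorem III.1. As $p\kappa^2\to0$,*

$$\inf_{\beta\in[1,2]}\ \inf_{\mu,D}\Lambda=(1+o(1))L_p(\kappa^2),\qquad \inf_{\beta\in(0,2]}\ \inf_{\mu,D}\Lambda=(1+o(1))L_p(C_\kappa).$$

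*Proof.* By Lemma III.4, Theorem III.1 applies with $G=\kappa^2$ and $G=C_\kappa$, respectively. For the upper bounds, apply Theorem III.3 with $\beta=1$, and with $\beta=1-\kappa\mu$ for any $\mu<1/\kappa$. Its denoiser is firmly nonexpansive and satisfies both assumptions. ∎

## IV. Evaluation

**Comparison of data steps.** The filtered data term of [5] corresponds to $w(h)=h/\mu$ in (5), and has the same cost per iteration. It has $\Gamma=1$, so Theorem III.3 gives $\Lambda\le1+L_p(1)$. For $q=1$ and $p=1/n$, this is $1+2\log n$. No estimator does asymptotically better, since already for $H=I$ the infimum of $\Lambda(H)$ over all estimators is $(2+o(1))\log n$ [3]. Table I compares the three steps.

| Data step | Weight $w(h)$ | Constant | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|---|
| PnP-ADMM | $h^2/\mu$ | $\kappa^2$ | 20.0 dB | 40.0 dB |
| R-PnP-ADMM, $\beta=1-\kappa\mu$ | $\beta h^2/(\mu+\kappa\mu h^2)$ | $C_\kappa$ | 4.8 dB | 14.1 dB |
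| Filtered step | $h/\mu$ | $1$ | 0 dB | 0 dB |

TABLE I: Worst-case oracle ratio relative to $L_p(1)$, for fixed $\kappa$ as $p\to0$. The first two rows are optimal over all denoisers covered by Theorem III.1.

The gaps can be polynomial in the image size. For $p=1/n$ and $\kappa=n^c$ with $0<c<1/2$, the first two ratios have orders $n^{2c}\log n$ and $n^c\log n$. The third is $O(\log n)$.

**Two three-tap kernels.** The kernels used in Theorem III.1 have irregular frequency responses, and may be large and signed. For nonexpansive denoisers, two very simple blurs suffice.

Consider square images. Let $H_1$ and $H_2$ be horizontal and vertical convolution with

$$[\alpha,\ 1-2\alpha,\ \alpha],\qquad\alpha=(1-1/\kappa)/4.$$

At frequency $(\omega_1,\omega_2)$, the gain of $H_i$ is $1-2\alpha(1-\cos\omega_i)\in\mathcal I$.

Give each $H_i$ its own $\mu_i>0$, $\beta_i\in(0,1]$ and nonexpansive denoiser $D_i$. In this section, $w_i$, $s_i$ and $\Gamma_i$ denote the quantities (4) for these parameters. We require only that

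$$(I-D_2)(\mathbb R^n)=\vartheta\,(I-D_1)(\mathbb R^n)\quad\text{for some }\vartheta>0. \tag{13}$$

This holds for $D_i=\mathrm{Prox}_{\theta_ig}$ with any closed proper convex $g$ and any $\theta_i>0$, since the two ranges are $\theta_i\operatorname{ran}\partial g$. For nonexpansive $D$, it also holds for $D_i=\theta_iD(\cdot/\theta_i)$, and for $D_i=(1-\theta_i)I+\theta_iD$ with $0<\theta_i\le1$.

**Theorem IV.1** (Kernel-dependent tuning)**.** *Fix $\kappa>1$ and let $p=1/n$. In the setting above, suppose that fixed points exist and that $\hat x$ is any measurable selection of them. As $n\to\infty$, uniformly in the denoisers and hyperparameters,*

$$\max_{i=1,2}\Lambda(H_i)\ge(1-o(1))\,\frac2q\sqrt{\Gamma_1\Gamma_2}\,\log n .$$

By Lemma III.4, $\sqrt{\Gamma_1\Gamma_2}$ is at least $C_\kappa$, and it equals $\kappa^2$ without relaxation. Theorem III.3 attains both values with common hyperparameters. In this setting, giving the kernel to the tuning network does not improve the constant.

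*Proof.* Since $b\ge0$, the function $\varphi=a/h+bh$ satisfies $|h\varphi'|\le\varphi$. Hence $\log s_i$ is 1-Lipschitz and $\log w_i$ is 2-Lipschitz in $\log h$. In particular $\Gamma_i\le\kappa^2$, so we may assume $\Lambda(H_i)\le2\kappa^2\log n$ for both $i$.

We will show that, uniformly in $\gamma,\gamma'\in\mathcal I$,

$$\Lambda(H_2)\ge(1-o(1))\,\frac{2\log n}q\left(\frac{\vartheta s_1(\gamma)}{s_2(\gamma')}\right)^2. \tag{14}$$

The same argument applies with the kernels exchanged and $\vartheta$ replaced by $1/\vartheta$. Maximizing both bounds over $\gamma,\gamma'$ and multiplying them proves the theorem.

Fix $\delta\in(0,1/4)$. Let $J$ be the set of $j\ge1$ whose gains under $H_1$ and $H_2$ are within a factor $1+\delta$ of $\gamma$ and $\gamma'$, respectively. The two gains depend on different coordinates, and each is a Lipschitz map of $[0,\pi]$ onto $\mathcal I$. Thus $|J|\ge c(\kappa,\delta)n$ for large $n$, with $c(\kappa,\delta)>0$. Put $\lambda^2=2(1-\delta)\log n$ and $k=\lceil\log n\rceil$.

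*A large residual from $H_1$.* Take $x=0$. The number of $j\in J$ with $|\xi_j|\ge\lambda$ is binomial with mean $n^{\delta-o(1)}$, so it exceeds $k$ with probability tending to one. Since $B_p(0,H_1)\le2\kappa^2\sigma^2$, Markov's inequality gives $\|\hat x\|^2\le8\kappa^4\sigma^2\log n$ with probability at least $1/2$.

Fix an outcome with both properties, and let $(x',u')$ be its fixed point. Choose a set $T\subset J$ of $k$ such frequencies, and let $\phi=\sum_{j\in T}\xi_j/|\xi_j|$. By (3), for large $n$,

$$\begin{aligned}\langle\phi,u'\rangle&=\sum_{j\in T}s_1(h_j)\big(\sigma|\xi_j|-h_j\langle\phi_j,x_j'\rangle\big)\\&\ge s_1(\gamma)\Big(\frac{\sigma k\lambda}{1+\delta}-(1+\delta)\sqrt k\,\|x'\|\Big)\ge(1-2\delta)\,s_1(\gamma)\,\sigma k\lambda .\end{aligned}\tag{15}$$

By (13), the set $\mathcal G$ of $D_2$ contains a point $(x'',\vartheta u')$.

*A large bias for $H_2$.* Take $x=R\phi$ with fresh noise, and let $R\to\infty$. For large $n$ and all $R$,

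$$B_p(R\phi,H_2)\le\frac{(1+\delta)^2qk\sigma^2}{\gamma'^2}+2\kappa^2\sigma^2\le\frac{(1+\delta)^3qk\sigma^2}{\gamma'^2}. \tag{16}$$

Thus $e=\hat x-R\phi$ is bounded in $L^2$ uniformly in $R$. So is $u=W(\tilde y-R\phi-e)$, where $W$ multiplies each frequency by its weight $w_2$.

Nonexpansiveness of $D_2$ means that $2\langle\Delta x,\Delta u\rangle+\|\Delta u\|^2\ge0$. Apply this with $\Delta x=R\phi+e-x''$ and $\Delta u=u-\vartheta u'$. Taking expectations and dividing by $2R$ gives

$$\liminf_{R\to\infty}\langle\phi,\mathbb Eu\rangle\ge\vartheta\langle\phi,u'\rangle .$$

On the other hand, $\mathbb Eu=-W\mathbb Ee$, so

$$\langle\phi,\mathbb Eu\rangle\le(1+\delta)^2w_2(\gamma')\sqrt k\,(\mathbb E\|e\|^2)^{1/2}.$$

Combining these two bounds with (15), (16) and $w_2(\gamma')=\gamma's_2(\gamma')$ yields

$$\Lambda(H_2)\ge\frac{(1-2\delta)^2}{(1+\delta)^7}\,\frac{\lambda^2}q\left(\frac{\vartheta s_1(\gamma)}{s_2(\gamma')}\right)^2 .$$

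Letting $\delta\to0$ proves (14). ∎

**Scope.** The lower bounds are asymptotic and worst-case, so Table I does not predict PSNR on natural images. Theorem IV.1 uses images of large amplitude relative to the noise. All results concern fixed points. They do not cover early stopping, such as the eight iterations used in [15], or data-step parameters that vary with the iteration or are estimated from $y$ [4].

## V. Conclusion

For kernel-independent hyperparameters and unique fixed points, with a sector condition in the periodic case, we found the asymptotically optimal oracle ratio of R-PnP-ADMM. Relaxation lowers its constant from $\kappa^2$ to $(1+\kappa)^2/(4\kappa)$, so the gain is unbounded in $\kappa$. Within this setting, no denoiser or tuning network lowers it further, while a filtered data step removes the dependence on $\kappa$. We leave open the optimal constant for expansive denoisers when only small kernels are allowed.
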